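# Domain Adaptation of Denoisers without Clean References: Sharp Worst-Case Rates under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restoration networks for small angle neutron scattering (SANS) are adapted using pairs of short and long exposures. We determine how many scans adaptation needs in the worst case, and how much the long exposures contribute. Consider $n$-pixel images in white Gaussian noise of known variance $\sigma^2$, an arbitrary target distribution, $M\ge2$ arbitrary candidate denoisers, and $K$ independent scans, with $C(\log M)^2\le K\le \exp(n^{1/3})$. Up to universal constants, the minimax excess squared error over the best candidate is
$$
\sigma^2\sqrt n\,\frac{\log M}{K}(\log K)^{3/2}\quad\text{from noisy scans alone},\qquad
\sigma^2\sqrt n\,\frac{\log M}{K}(\log K)^{1/2}\quad\text{with noiseless references}.
$$
Perfect references therefore improve the worst-case rate by a factor of order $\log K$. Rules that return one candidate, as fine-tuning does, incur order at least $\sigma^2 n\log M/K$ in the worst case, even with references. The upper bounds extend to arbitrary image sequences, and to Poisson counts of bounded total intensity under the deviance loss. Our rule solves infinite-dimensional convex problems, and we make no claim of computational efficiency.

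## 1 Introduction

Beam time limits what SANS can measure, particularly when the sample evolves during the experiment. Shoushtari et al. [1] restore five-minute detector images with PR-SANS, a plug-and-play (PnP) method whose denoiser is pre-trained on natural images and then fine-tuned against one-hour exposures. Their convergence theorem assumes a bound on the error of the adapted denoiser, and they study its dependence on the number of scans experimentally. Later theory also describes convergence in terms of denoiser mismatch [2]. This leaves two questions: how fast can the error decrease with the number of scans, and are the long exposures needed?

Denoisers can be trained or adapted without references by minimizing Stein's unbiased risk estimate [3, 4]. Oracle inequalities based on this estimate cover structured estimators, such as projections [5] and Lipschitz maps [6]. For unrestricted denoisers, selection by estimated loss can fail, as shown for discrete channels in [7]. With clean references, aggregation gives the rate $\log M/K$ multiplied by the range of the loss [8]. For images with bounded pixels, that range is of order $n$.

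The closest theory comes from empirical Bayes estimation. Jiang and Zhang [9] and Saha and Guntuboyina [10] bound the excess error of a regularized Bayes denoiser by the Hellinger distance between noisy densities. Polyanskiy and Wu [11] prove logarithmic lower bounds for scalar observations. Chen and Wu [12] match these for compactly supported priors by polynomial approximation, and [13] treats tail constraints. Those results concern Bayes denoisers for specified classes of priors. In imaging, the dependence on $n$ is central and the candidates need not be Bayes denoisers. Learning a score in high dimension can also be much harder than learning a density [14].

In this paper, we answer both questions in the minimax sense for Gaussian noise, when $C(\log M)^2\le K\le\exp(n^{1/3})$. We assume no regularity of the candidates or of the target distribution, and no candidate needs to be ideal. The main tool is an inequality that bounds the value of side information for denoising by its mutual information with the scan. We show that both its factor $\sqrt n$ and its logarithmic exponent $3/2$ are necessary.

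Several ingredients are borrowed. The identities linking information and estimation error come from [15, 16]. The passage from an information inequality to a sequential rule follows the ideas of [17–19]. Polynomial approximation is used in [12] in the observation variable, whereas we use it in the noise level. The lower bounds use Shannon's random codebooks and Assouad's method [20].

## 2 Proposed Method

**Image restoration.** A scan $y$ of an image $x\in\mathcal X$ follows one of two models. Each has a loss $\ell$ and a size parameter $v$.

- **(G)** $y=x+e$ with $e\sim\mathcal N(0,\sigma^2I)$. Here $\mathcal X=\mathbb R^n$, $\ell(x,a)=\|a-x\|^2/\sigma^2$, and $v=n$.
- **(P)** The $y_i\sim\mathrm{Poisson}(x_i)$ are independent. Here $\mathcal X=\{x\ge0:\|x\|_1\le v\}$ with $v\geq1$, and $\ell(x,a)=2\sum_i\big(x_i\log(x_i/a_i)-x_i+a_i\big)$ for $a\ge0$.

The risk of a denoiser $\mathsf D$ is $R(\mathsf D,x)=\mathbb E_x\,\ell(x,\mathsf D(y))$. We write $R(\mathsf D,p)$ for its average over $x\sim p$. Both losses are convex in $a$, and in both models the posterior mean minimizes the average risk.

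**Pre-training.** The source domain supplies candidates $\mathsf D_1,\dots,\mathsf D_M$ and a positive probability vector $\pi$. For example, the candidates can be all finite-precision updates of a pre-trained network, with $\log(1/\pi_j)$ the description length of update $j$. A candidate can also be a complete PR-SANS reconstruction map, including its regularization parameter and iterations.

**Domain adaptation.** Scans $y_1,\dots,y_K$ arrive in sequence. With the universal constant $C_*$ of Lemma 2, put
$$
L=\log(eK),\qquad \Gamma=C_*\big(\sqrt v\,L^{3/2}+L^2\big),\qquad \Gamma_k=(2-k/K)\,\Gamma. \tag{1}
$$
The rule maintains weights $w\ge0$ with $\sum_jw_j\le1$, starting from $w=\pi$. Step $k$ has three parts.

1. Set $U_j(x)=R(\mathsf D_j,x)+\Gamma_{k-1}\log(1/w_j)+\Gamma/K$.
2. Find a denoiser $\mathsf D^k$ and a map $q$ from scans to probability vectors such that
$$
R(\mathsf D^k,x)+\Gamma_k\,\mathbb E_x\log\frac1{q_j(y)}\le U_j(x)\qquad\text{for all } j \text{ and all } x\in\mathcal X. \tag{2}
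$$
3. Output $\widehat x_k=\mathsf D^k(y_k)$. Replace each $w_j$ by $q_j(y_k)$, rounded down to an integer power of $e^{-1/K}$. Zero stays zero.

Problem (2) is convex and does not involve the unknown images. Rounding leaves countably many possible weight vectors, so fixing one solution for each $(k,w)$ gives a measurable rule.

## 3 Theoretical Analysis

We first analyze the rule on an arbitrary sequence of images, as produced by an in-situ experiment.

**Assumption 1.** *Given $x_1,\dots,x_K\in\mathcal X$, the scans are independent and follow (G) with known $\sigma$, or (P) with known $v$.*

The images need not be random or related to one another. In model (G) they need not be bounded.

**Assumption 2.** *The candidates are measurable maps, fixed together with $\pi$ before the scans are observed.*

Discontinuous and unbounded candidates are allowed.

**Theorem 1.** *Under Assumptions 1 and 2, problem (2) is always feasible. For every sequence of images and every $j$,*
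$$
\sum_{k=1}^K\mathbb E\,\ell(x_k,\widehat x_k)\le\sum_{k=1}^KR(\mathsf D_j,x_k)+\Gamma\Big(2\log\frac1{\pi_j}+3\Big). \tag{3}
$$
*If $x_k$ is revealed after step $k$, a variant of the rule satisfies (3) with $\Gamma/L$ in place of $\Gamma$.*

The excess in (3) is a total over the whole experiment. It grows only polylogarithmically with the number of scans, although the rule never observes a clean image or the loss of any candidate.

## 4 Sample Complexity of Domain Adaptation

Suppose now that the images are drawn independently from an unknown target distribution $p$. Run the rule with horizon $K+1$, and let $\widehat{\mathsf D}$ be the average of $\mathsf D^1,\dots,\mathsf D^{K+1}$. This denoiser depends on only $K$ scans. Theorem 1 and convexity give
$$
\mathbb E\,R(\widehat{\mathsf D},p)\le\min_j\Big\{R(\mathsf D_j,p)+\frac{\Gamma\,(2\log(1/\pi_j)+3)}{K+1}\Big\}, \tag{4}
$$
with $\Gamma$ computed for horizon $K+1$. Supervised fine-tuning within the family cannot beat $\min_jR(\mathsf D_j,p)$, however many references it uses. Pre-training improves (4) by giving good candidates a short description.

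For model (G), define the minimax excess risk
$$
\mathcal E_{\rm noisy}=\sup_{\mathsf D_1,\dots,\mathsf D_M}\ \inf_{\widehat{\mathsf D}}\ \sup_p\ \Big[\mathbb E\,R(\widehat{\mathsf D},p)-\min_jR(\mathsf D_j,p)\Big].
$$
Here $\widehat{\mathsf D}$ is built from $y_1,\dots,y_K$, and $p$ ranges over distributions for which the minimum is finite. Define $\mathcal E_{\rm ref}$ in the same way, with $\widehat{\mathsf D}$ built from the pairs $(x_k,y_k)$.

**Theorem 2.** *There are universal constants $c,C>0$ such that, in model (G), whenever $M\ge2$ and $C(\log M)^2\le K\le\exp(n^{1/3})$,*
$$
c\le\frac{K\,\mathcal E_{\rm noisy}}{\sqrt n\,\log M\,(\log K)^{3/2}}\le C,
\qquad
c\le\frac{K\,\mathcal E_{\rm ref}}{\sqrt n\,\log M\,(\log K)^{1/2}}\le C.
$$
*The lower bounds hold even when one candidate is the exact posterior mean for the target.*

Thus $\mathcal E_{\rm noisy}/\mathcal E_{\rm ref}$ has order $\log K$ in this range. A reference with independent noise can be simulated from a noiseless one, so it cannot help more. This compares worst cases, and references may be more valuable for a particular family. By the argument giving (4), the order of (3) is also optimal in this range for (G) and uniform $\pi$.

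The next result concerns the usual form of adaptation.

**Theorem 3.** *In model (G), let $n$ exceed a universal constant, let $M\ge2$, and suppose $B=\lfloor\log_2M\rfloor\le K\le e^{n/20}$. There are $M$ candidates with the following property. Every rule that uses $K$ pairs $(x_k,y_k)$ to choose a candidate, or a convex combination with weights independent of the test scan, has expected excess risk at least $nB/(8K)$ for some target supported on $[-\sigma,\sigma]^n$.*

In the range of Theorem 2, the worst-case rate of fine-tuning with perfect references therefore exceeds the optimal reference-free rate by a factor of order at least $\sqrt n/(\log K)^{3/2}$.

## 5 Conclusion

For Gaussian noise, and in the range of Theorem 2, we have determined the worst-case cost of adapting a denoiser up to universal constants. Removing all clean references costs one factor of $\log K$. Restricting adaptation to the choice of a single network costs a factor of at least $\sqrt n$, up to logarithms.

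Three limitations remain. We have no efficient solver for (2). We prove no matching lower bound for Poisson counts. The distributions used for the lower bounds in Theorem 2 have unrestricted dynamic range.

## 6 Appendix

We rescale so that $\sigma=1$. The symbols $c,C$ denote positive universal constants that may change between lines. We write $H$ for entropy, $I$ for mutual information, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard bounds $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$, together with
$$
\Big|\int F\,d(P-Q)\Big|\le h(P,Q)\Big(2\int F^2\,d(P+Q)\Big)^{1/2}. \tag{5}
$$
We also use A. A. Markov's polynomial inequality: a polynomial $P$ of degree $d$ on an interval of length $l$ satisfies $\sup|P'|\le(2d^2/l)\sup|P|$.

### 6.1 Proof of Theorem 1

Feasibility is Lemma 1. Fix $j$ for which the right side of (3) is finite. Let $\Lambda_k$ be the expectation of $\log(1/w_j)$ after step $k$.

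The weights entering step $k$ are independent of $y_k$, and rounding increases $\log(1/w_j)$ by at most $1/K$. Taking expectations in (2) at $x=x_k$ shows inductively that $\Lambda_k<\infty$ and that
$$
\mathbb E\,\ell(x_k,\widehat x_k)-R(\mathsf D_j,x_k)\le\Gamma_{k-1}\Lambda_{k-1}-\Gamma_k\Lambda_k+3\Gamma/K.
$$
Sum over $k$, using $\Gamma_0\Lambda_0=2\Gamma\log(1/\pi_j)$ and $\Lambda_K\ge0$. This gives (3). With references, use the second part of Lemma 1 and update with $q(x_k)$. The same sum applies. ∎

**Lemma 1.** *Problem (2) has a measurable solution for every $k$ and every $w\ge0$ with $\sum_jw_j\le1$. This remains true with $\Gamma$ replaced throughout by $\Gamma/L$, if $q$ is a function of $x$ instead of $y$.*

*Proof.* Each constraint has the form $\Phi_i\le u_i$, where $\Phi_i$ is convex in the unknown maps and takes values in $[0,\infty]$. Discard those with $u_i=\infty$. If any remain, fix one, $i_0$, with image $x_0$.

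In (G), give the unknowns the weak topology of $L^2(\mathcal N(x_0,I))$. All the Gaussian laws have the same null sets, so Fatou's lemma shows that sublevel sets of $\Phi_i$ are norm closed. They are convex, hence weakly closed. Those of $\Phi_{i_0}$ are bounded, hence compact. In (P), restrict the denoiser to take values in $\mathcal X$, and use pointwise convergence on the countable set of scans. The space is then compact, and sublevel sets are again closed.

It therefore suffices to satisfy a finite set $F\ni i_0$ of constraints. The vectors in $\mathbb R^F$ that dominate some $(\Phi_i)_{i\in F}$ form a closed, convex, upward-closed subset of $[0,\infty)^F$. By separation, it suffices to achieve $\sum\mu_i\Phi_i\le\sum\mu_iu_i$ for each strictly positive probability vector $\mu$ on $F$.

Such a $\mu$ is the law of a pair $(J,x)$. Take $\mathsf D^k(y)=\mathbb E[x|y]$ and $q_j(y)=\mathbb P(J=j|y)$. Lemma 2(a) and the optimality of $\mathbb E[x|y,J]$ give
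$$
\begin{aligned}
\mathbb E R(\mathsf D^k,x)+\Gamma_kH(J|y)
&\le\mathbb E R(\mathsf D_J,x)+\Gamma I(J;y)+\tfrac\Gamma K(1+H(J))+\Gamma_kH(J|y)\\
&\le\mathbb E R(\mathsf D_J,x)+\Gamma_{k-1}H(J)+\Gamma/K\\
&\le\mathbb E\,U_J(x).
\end{aligned} \tag{6}
$$
The last step uses $H(J)\le\mathbb E\log(1/w_J)$. This proves the first part.

For the second part, replace $\Gamma$ by $\Gamma/L$ and set
$$
U(x)=-\Gamma_k\log\sum_je^{-U_j(x)/\Gamma_k},\qquad q_j(x)=e^{(U(x)-U_j(x))/\Gamma_k},
$$
with $q=\pi$ where $U=\infty$. The constraints become $R(\mathsf D^k,x)\le U(x)$. As before, it suffices to satisfy their average under a finitely supported law of $x$. Draw $J\sim q(x)$, so that $\mathbb EU(x)=\mathbb EU_J(x)-\Gamma_kH(J|x)$. By Lemma 2(b), the chain (6) holds with $H(J|x)$ and $I(J;x)$. This is the required inequality. ∎

**Lemma 2.** *Let $J$ take finitely many values, let $\mathbb E\|x\|^2<\infty$, and let $y$ given $(J,x)$ follow (G) or (P). Put*
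$$
\Delta=\mathbb E\,\ell(x,\mathbb E[x|y])-\mathbb E\,\ell(x,\mathbb E[x|y,J]).
$$
*There is a universal constant $C_*$ such that, for every $L\ge1$,*

*(a)* $\ \Delta\le C_*(\sqrt v\,L^{3/2}+L^2)\,\big[I(J;y)+e^{-L}(1+H(J))\big]$,

*(b)* $\ \Delta\le C_*(\sqrt v\,L^{1/2}+L)\,\big[I(J;x)+e^{-L}(1+H(J))\big]$.

*Proof.* Let $\mu_j=\mathbb P(J=j)$, omitting values of probability zero. Let $f_j$ be the density or mass function of $y$ given $J=j$. Put $f=\sum\mu_jf_j$ and $r(j,y)=f_j(y)/f(y)$. Write $I=I(J;y)$, and let $J'$ be a copy of $J$ independent of everything else. Then
$$
r(J,y)\le1/\mu_J,\qquad\mathbb P\big(r(J,y)\le e^{-u}\big)\le e^{-u}. \tag{7}
$$
In particular, $\log r(J,y)$ has all moments.

*Step 1: an identity.* Put $\xi=(\|y-x\|^2-n)/2$ in (G), and $\xi=\|x\|_1-\|y\|_1$ in (P). We claim
$$
\Delta=-2\,\mathbb E[\xi\log r(J,y)]. \tag{8}
$$
In (G), integration by parts turns the right side into
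$$
-\sum_j\mu_j\int(\operatorname{div}\nabla f_j)\log r=\sum_j\mu_j\int\nabla f_j\cdot\nabla\log r=\mathbb E\|\nabla\log r(J,y)\|^2.
$$
The last equality uses $\sum_j\mu_jf_j\nabla\log r=0$. Smooth cutoffs justify the integration, since $\log r$, $\nabla\log r$, $\nabla f_j/f_j$ and $(\operatorname{div}\nabla f_j)/f_j$ lie in $L^2(f_j)$. Tweedie's formula gives $\nabla\log r=\mathbb E[x|y,J]-\mathbb E[x|y]$, which proves (8).

In (P), apply $\mathbb E[(y_i-x_i)F(J,y)]=\mathbb E[x_i(F(J,y+e_i)-F(J,y))]$ to $F=\log r$, where $e_i$ is a coordinate vector. Then (8) follows from
$$
\frac{r(J,y+e_i)}{r(J,y)}=\frac{\mathbb E[x_i|y,J]}{\mathbb E[x_i|y]}.
$$

*Step 2: shorter exposures.* The function $\psi_x(\lambda)=\log\mathbb E[e^{\lambda\xi}|x]$ equals $-\frac n2(\lambda+\log(1-\lambda))$ in (G), and $\|x\|_1(e^{-\lambda}-1+\lambda)$ in (P). In both cases $|\psi_x(\lambda)|\le v|\lambda|^2$ for complex $|\lambda|\le1/2$, and $\psi_x\ge0$ for real $\lambda$.

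Let $Z_\lambda=e^{\lambda\xi-\psi_x(\lambda)}$. For $0\le\lambda\le1/2$, reweighting by $Z_\lambda$ preserves the law of $(J,x)$. It changes the noise variance to $1/(1-\lambda)$ in (G), and the intensity to $e^{-\lambda}x$ in (P). Either change can be simulated from $y$, by adding noise or by thinning. The reweighted mutual information between $J$ and $y$ is therefore at most $I$.

Set $\lambda_0=\min(1/4,\sqrt{L/v})$ and $T=16L/\lambda_0\le64(\sqrt{vL}+L)$. Chernoff's bound gives $\mathbb P(|\xi|>u\,|\,J,x)\le2e^{L-\lambda_0u}$. Also $\mathbb EZ_\lambda^2\le e^{4L}$ for $0\le\lambda\le\lambda_0$. For these $\lambda$ we obtain
$$
\mathbb E[\xi^2\mathbf 1_{|\xi|>T}\,|\,J,x]\le CT^2e^{-15L},\qquad\mathbb E[Z_\lambda\mathbf 1_{\xi>T}]\le e^{-L}. \tag{9}
$$

*Step 3: truncation.* Let $b$ be $\log r$ clipped to $[-1,1]$. Put $\bar b(y)=\sum_j\mu_jb(j,y)$ and $\rho=\log r-b+\bar b$. For all $r\ge0$,
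$$
(1+r)b^2+|b-r+1|+r|\log r-b|\le C(r\log r-r+1),
$$
as one checks near $r=0,1,\infty$. The expression $r\log r-r+1$ has expectation $I$ at $(J',y)$. Since $\sum_j\mu_j(r(j,y)-1)=0$, it follows that
$$
\mathbb E\,b(J,y)^2+\mathbb E\,b(J',y)^2+\mathbb E|\rho(J,y)|\le CI. \tag{10}
$$
Moreover, $|\rho|\le1+\log(1/\mu_J)+(\log r)_-$. Split according to whether $|\xi|\le T$. Equations (7), (9), (10) and Cauchy–Schwarz give
$$
|\mathbb E[\xi\rho(J,y)]|\le CT\big[I+e^{-L}(1+H(J))\big]. \tag{11}
$$
Define
$$
A(\lambda)=\mathbb E\big[(b(J,y)-b(J',y))Z_\lambda\big],
$$
which is holomorphic for $|\lambda|<1/2$. By (8), $\Delta=-2A'(0)-2\mathbb E[\xi\rho]$. It remains to bound $A'(0)$.

*Step 4: part (a).* Put $\varepsilon=I+e^{-L}$. Apply (5) to the reweighted laws of $(J,y)$ and $(J',y)$. Their squared Hellinger distance is at most $I$ by Step 2. With (9) and (10), this gives
$$
|A(\lambda)|\le C\varepsilon e^{\lambda T}\qquad(0\le\lambda\le\lambda_0).
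$$
For complex $|\lambda|\le\lambda_0$ we have $\mathbb E|Z_\lambda|\le e^{2L}$. Thus $G(\lambda)=A(\lambda)e^{-\lambda T}$ is bounded by $C\varepsilon$ on $[0,\lambda_0]$, and by $2e^{18L}$ on the disc of radius $\lambda_0$.

By Cauchy's estimates, the Taylor polynomial of $G$ of degree $d=\lceil30L\rceil$ is within $2e^{18L}2^{-d}\le\varepsilon$ of $G$ on $[0,\lambda_0/2]$. Markov's polynomial inequality yields $|G'(0)|\le CL^2\varepsilon/\lambda_0$. Hence
$$
|A'(0)|\le|G'(0)|+T|A(0)|\le CLT\varepsilon.
$$
Together with (11), this proves (a).

*Step 5: part (b).* Apply (5) with $F=\xi b$ to the laws of $(J,x,y)$ and $(J',x,y)$. Their relative entropy is $I(J;x)\ge I$. By (9) and (10),
$$
|A'(0)|\le CT\sqrt{I(J;x)\,(I+e^{-L})}\le CT\big(I(J;x)+e^{-L}\big).
$$
Together with (11), this proves (b). ∎

**Remark 1.** In (G), let two priors with finite second moments have noisy densities $f_\pm$ and posterior means $\mathsf D_\pm$. Suppose $h^2(f_+,f_-)\le\varepsilon\le1/e$. For a uniform sign $J$ we have $I(J;y)\le C\varepsilon$, so Lemma 2(a) gives
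$$
\int\frac{f_+f_-}{f_++f_-}\|\mathsf D_+-\mathsf D_-\|^2\le C\varepsilon\Big(\sqrt n\,\log^{3/2}\frac1\varepsilon+\log^2\frac1\varepsilon\Big).
$$
This is a symmetrized regret–Hellinger inequality whose constant depends on neither the priors nor the dimension. Lemma 3(a) shows that it is sharp for small $\varepsilon\ge\exp(-2n^{1/3})$. For scalar light-tailed priors, [12] gives smaller logarithmic factors.

### 6.2 Proof of Theorem 2

The upper bounds follow from (4) and its version with references, with uniform $\pi$. In the stated range, $L^2\le C\sqrt nL^{3/2}$.

For the lower bounds, put $B=\lfloor\log_2M\rfloor\le\sqrt K$ and $\varepsilon=B/(4K)$. If the constant in the hypothesis is large enough, Lemma 3 applies and $\log(1/\varepsilon)\ge\frac12\log K$. Take $p_\pm$ and $d^2$ from part (a) for noisy scans, and from part (b) for references.

For $\theta\in\{\pm\}^B$, let $p_\theta$ be the uniform mixture over $b=1,\dots,B$ of $p_{\theta_b}$ translated by $bte_1$. The candidates are the posterior means $\mathsf D_\theta$, repeated if necessary to make $M$ maps. Write $\theta^b$ for $\theta$ with sign $b$ flipped, and put
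$$
g_b=B^{-1}\min(f_+,f_-)(\,\cdot-bte_1).
$$
The noisy density of $p_\theta$ is at least $\sum_bg_b$. The excess risk of $\widehat{\mathsf D}$ is therefore at least $\sum_b\int g_b\|\widehat{\mathsf D}-\mathsf D_\theta\|^2$.

As $t\to\infty$, we have $\mathsf D_\theta(y+bte_1)-bte_1\to\mathsf D_{\theta_b}(y)$ pointwise. By Fatou's lemma, a large $t$ gives
$$
\int g_b\|\mathsf D_\theta-\mathsf D_{\theta^b}\|^2\ge\frac{d^2}{2B}\qquad\text{for all }\theta,b.
$$
The laws of one training observation under $\theta$ and $\theta^b$ have $h^2\le\varepsilon/B=1/(4K)$. The laws of the training sets thus have total variation distance at most $1/2$. Hence
$$
\mathbb E_\theta\int g_b\|\widehat{\mathsf D}-\mathsf D_\theta\|^2+\mathbb E_{\theta^b}\int g_b\|\widehat{\mathsf D}-\mathsf D_{\theta^b}\|^2\ge\frac{d^2}{8B}.
$$
Averaging over $\theta$ and summing over $b$ gives excess risk at least $d^2/16$ for some $\theta$. Both lower bounds follow. ∎

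**Lemma 3.** *There is a universal $\varepsilon_0>0$ with the following property. Let $\exp(-2n^{1/3})\le\varepsilon\le\varepsilon_0$ and $L=\log(1/\varepsilon)$. For each of (a) and (b) there are priors $p_\pm$ with finite second moments, noisy densities $f_\pm$ and posterior means $\mathsf D_\pm$ in model (G), such that $d^2=\int\min(f_+,f_-)\|\mathsf D_+-\mathsf D_-\|^2$ satisfies*

*(a)* $\ h^2(f_+,f_-)\le\varepsilon$ *and* $d^2\ge c\,\varepsilon\sqrt n\,L^{3/2}$,

*(b)* $\ h^2(p_+,p_-)\le\varepsilon$ *and* $d^2\ge c\,\varepsilon\sqrt n\,L^{1/2}$.

*Proof.* A small $\varepsilon_0$ makes both $L$ and $n$ large. Let $\varphi$ be the density of $z\sim\mathcal N(0,I)$, and let $\xi=(\|z\|^2-n)/2$. The density $\varrho$ of $\xi$ is log-concave and satisfies
$$
\kappa(u):=-(\log\varrho)'(u)=\frac{u+1}{n/2+u},\qquad\frac c{\sqrt n}\le\varrho(0)\le\sup\varrho\le\frac C{\sqrt n}.
$$

*Common construction.* Given $a\ge0$ and $0<\tau\le1$, put $W=W(z)=e^{a-\xi}$, which is proportional to $\varphi(z)$. Let
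$$
\eta=\mathbb P(1\le W\le2)\ge\varrho(a)\log2.
$$
On the event $1\le W\le2$ we have $\|z\|^2\ge n/2$.

Draw $x_1,\dots,x_N$ independently from the uniform law $\nu$ on a cube, whose volume $V$ is determined by $\tau W/V=\varphi/N$. Put
$$
W_i(y)=W(y-x_i),\qquad\omega=V\,(\nu*\varphi)\le1,\qquad g=\frac1N\sum_i\varphi(\cdot-x_i)=\frac\tau V\sum_iW_i.
$$
For each fixed $y$ and each function $G\ge0$,
$$
\sum_i\mathbb E[W_iG(W_i)]\le\tau^{-1}\,\mathbb E\,G(W). \tag{12}
$$

By exchangeability, expected integrals against $g$ are expectations at $y=x_1+z$. We let $N\to\infty$ with all other parameters fixed, so the cube grows. Then $\omega(y)\to1$ in probability, and the law of $(y,z)$ is within $o(1)$ of $\nu\otimes\mathcal N(0,I)$ in total variation. We may thus treat $y$ and $z$ as independent, at a cost $o(1)$ in probabilities. The reflection $z\mapsto-z$ at fixed $y$ preserves $W_1$ and the other points, and reverses $\nabla\log W_1=-z$.

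In each part we construct unnormalized densities $F_\pm\ge g$ with masses in $[1,3]$. Then $\min(f_+,f_-)\ge g/3$ and $\mathsf D_+-\mathsf D_-=\nabla\log(F_+/F_-)$. Normalizing two measures of mass at least one does not increase $h$.

*Part (b).* Take $\tau=\varepsilon$ and
$$
p_\pm\propto c_\pm\varepsilon\nu+\frac1N\sum_i\delta_{x_i},\qquad F_\pm=\frac\varepsilon V\Big(c_\pm\omega+\sum_iW_i\Big),\qquad c_+=1,\quad c_-=2.
$$
Then $h^2(p_+,p_-)\le\varepsilon$.

The ratio $\varrho/\kappa$ is at least $c\sqrt n$ at $0$ and at most $e^{-cn}$ at $n/4$. Choose $a\in[0,n/4]$ where it equals $\varepsilon/4$. Put $s=(a+1)/\sqrt n$. The bound $\kappa(u)\le2(u+1)/n$ for $u\ge0$ gives $\varepsilon/4\ge ce^{-s^2}/s$, so $s\ge\sqrt L/2$. Consequently
$$
\tfrac12\sqrt{L/n}\le\kappa(a)\le\tfrac12,\qquad\eta\ge c\,\varepsilon\sqrt{L/n}.
$$

Log-concavity gives $\varrho(u)\le\varrho(a)e^{-\kappa(a)(u-a)}$. Therefore $\mathbb E\min(1,1/W)\le2\varrho(a)/\kappa(a)=\varepsilon/2$. By (12), $\sum_{i\ge2}\min(W_i,1)$ has conditional mean at most $1/2$ given $(y,z)$. Thus $S=\sum_{i\ge2}W_i<1$ with conditional probability at least $1/2$.

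If also $1\le W_1\le2$ and $\omega\ge1/2$, the coefficient of $-z$ in $\nabla\log(F_+/F_-)$ is
$$
\frac{W_1}{\omega+S+W_1}-\frac{W_1}{2\omega+S+W_1}\ge\frac1{40}.
$$
The remaining terms are unchanged by reflection. For at least one of $\pm z$, the gradient therefore has norm at least $\|z\|/40$. Hence $\mathbb E\,d^2\ge cn\eta\ge c\varepsilon\sqrt{nL}$ for large $N$, and some realization proves (b).

*Part (a): the priors.* Take $\tau=1$ and $a=0$, so that $\eta\ge c/\sqrt n$. With $c_1\le1$ to be chosen, set
$$
m=\lfloor L/200\rfloor,\qquad\beta=(nm)^{-1/2},\qquad\delta^2=c_1\varepsilon m^{3/2}.
$$
Then $m^2\beta\le10^{-3}$ and $\delta\,14^m\le0.002$.

Let $P$ be the polynomial of degree $m-1$ defined by
$$
P(\cos^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2.
$$
It satisfies $P(1)=1$ and
$$
0\le P(w)\le\min\Big(1,\frac1{m^2(1-w)}\Big)\ \text{ on }[0,1],\qquad 0\le P(w)\le(\sqrt w+\sqrt{w-1})^{2m}\ \text{ for }w\ge1. \tag{13}
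$$
Let $\bar P$ be obtained by replacing each coefficient by its absolute value. The roots of $P$ lie in $[0,1]$ and its leading coefficient is $4^{m-1}/m^2$, so $\bar P(1)\le8^m$. Since $\mathbb Ee^{j\beta\xi}\le e^{m/2}$ for $0\le j\le m$, we get $\mathbb E\bar P(W^{-\beta})\le14^m$.

With independent uniform signs $s_i$, define
$$
q_\pm(W)=W\big[1+\delta(\bar P\pm P)(W^{-\beta})\big],\qquad F_\pm=\frac1V\Big(\omega+\sum_iq_{\pm s_i}(W_i)\Big).
$$
The coefficients of $\bar P\pm P$ are nonnegative. Each $W_i^{1-j\beta}$ is proportional to a Gaussian density of variance $1/(1-j\beta)\ge1$. So $F_\pm$ are convolutions of $\varphi$ with positive measures having finite second moments. Their masses lie between $2$ and $2+2\delta14^m\le3$.

*Part (a): the Hellinger distance.* Use $h^2\le\int(F_+-F_-)^2/(F_++F_-)$, and bound the denominator below by $2(\omega+\sum_iW_i)/V$. Averaging over the signs removes the cross terms. Dominated convergence then gives
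$$
\mathbb E\,h^2(f_+,f_-)\le2\delta^2\,\mathbb E\frac{P(W^{-\beta})^2\,W}{\omega(x_1+z)+W}\le2\delta^2\,\mathbb E\big[P(e^{\beta\xi})^2\min(1,e^{-\xi})\big]+o(1).
$$
By (13), the last integrand is at most

- $4m^{-4}$ for $\xi\le-1/\beta$,
- $\min\big(1,2/(m^2\beta|\xi|)\big)^2$ for $-1/\beta\le\xi\le0$,
- $\exp(2m\beta\xi+4m\sqrt{\beta\xi}-\xi)\le e^{1-\xi/2}$ for $\xi\ge0$.

Since $\varrho\le C/\sqrt n$, for large $N$ we obtain
$$
\mathbb E\,h^2\le C\delta^2\Big(\frac1{m^4}+\frac1{\sqrt n\,m^2\beta}+\frac1{\sqrt n}\Big)\le\frac{C\delta^2}{m^{3/2}}=Cc_1\varepsilon.
$$
Choose $c_1$ so that $\mathbb P(h^2>\varepsilon)<1/20$.

*Part (a): separation of the denoisers.* Let a prime now denote $d/d\log W$. Write $q_\pm=W(A\pm E)$, with $A=1+\delta\bar P(W^{-\beta})$ and $E=\delta P(W^{-\beta})$. For $1\le W\le2$, Markov's polynomial inequality and the parameter bounds give
$$
0.998\,\delta\le E\le\delta,\qquad|E'|\le0.002\,\delta,\qquad1\le A\le1.002,\qquad|A'|\le0.002.
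$$
Put $\gamma_\pm(Q)=q_\pm'/(Q+q_\pm)$. For $1/2\le Q\le5$,
$$
\gamma_+(Q)-\gamma_-(Q)=\frac{2WQ(E+E')+2W^2(E'A-A'E)}{(Q+q_+)(Q+q_-)}\ge\frac\delta{80}. \tag{14}
$$

At $y=x_1+z$, write $VF_\pm=Q_\pm+q_{\pm s_1}(W_1)$. By (12), the sum $\sum_{i\ge2}W_i(1+2\delta\bar P(W_i^{-\beta}))$ has conditional mean at most $2$. So with probability at least $\eta/2-o(1)$ we have $1\le W_1\le2$ and $Q_+,Q_-\in[1/2,5]$. This event is unchanged by flipping $s_1$ or reflecting $z$.

The coefficient of $-z$ in $\nabla\log(F_+/F_-)$ is $\alpha_{s_1}=\gamma_{s_1}(Q_+)-\gamma_{-s_1}(Q_-)$. By (14), $\alpha_+-\alpha_-\ge\delta/40$. For at least one of the four choices of sign and reflection, the gradient therefore has norm at least $\delta\|z\|/80\ge\delta\sqrt n/120$.

Consider the following function of the random points and signs:
$$
\Pi=\frac1N\sum_i\mathbb P_z\Big(1\le W(z)\le2,\ \ \|(\mathsf D_+-\mathsf D_-)(x_i+z)\|\ge\delta\sqrt n/120\Big).
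$$
We have shown that $\mathbb E\Pi\ge\eta/8-o(1)\ge\eta/10$. Also $\Pi\le\eta$ always, so $\mathbb P(\Pi\ge\eta/20)\ge1/20$. Some realization thus has both $h^2\le\varepsilon$ and $\Pi\ge\eta/20$. For this realization,
$$
d^2\ge c\,\delta^2n\eta\ge c\,\varepsilon\sqrt n\,L^{3/2}.\qquad∎
$$

### 6.3 Proof of Theorem 3

Hoeffding's inequality and a union bound give $a_1,\dots,a_B\in\{\pm1\}^n$ with $|a_b\cdot a_{b'}|\le n/2$ for $b\ne b'$. The points $0,\pm a_1,\dots,\pm a_B$ are then at least $\sqrt n$ apart. For a scan of any one of them, the nearest point is wrong with probability at most $\eta=2Be^{-n/8}$.

For $\theta\in\{\pm1\}^B$, let $p_\theta$ put mass $1/(2K)$ on each $\theta_ba_b$ and the remaining mass on $0$. Let $\mathsf D_\theta$ return $\theta_ba_b$ when the nearest point is $\pm a_b$, and $0$ when it is $0$. Then $R(\mathsf D_\theta,p_\theta)\le4n\eta$.

When the nearest point is $\pm a_b$, a convex combination of these candidates returns $t_ba_b$, with $t_b$ independent of the test scan. Draw $\theta$ uniformly. With probability $(1-1/(2K))^K\ge1/2$, the image $\theta_ba_b$ is absent from the training set. On this event $t_b$ is independent of $\theta_b$, so $(t_b-\theta_b)^2$ has conditional mean at least $1$.

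The excess risk, averaged over $\theta$, is therefore at least
$$
\frac{nB(1-\eta)}{4K}-8nBe^{-n/8}\ge\frac{nB}{8K}
$$
for large $n$, because $B\le K\le e^{n/20}$. ∎
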